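\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\occ}{occ}
\DeclareMathOperator{\rank}{rank}

\title{Learning Structured Markov Transition Kernels for All Rewards: A Geometric-Mean Law and the Low-Rank-Plus-Sparse Model}
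\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural assumptions on a Markov transition kernel are known to reduce the estimation error averaged over its rows. Planning for all rewards needs accuracy on every row that some policy can reach. We determine the cost of this stronger guarantee. With $p$ states and $N$ state-action pairs, every model class of dimension $D$ can be learned to accuracy $\eps$ from about
\[
\frac{N\min\{D,\sqrt p\}+D}{\eps^2}+\frac{\sqrt{DNp}}{\eps}
\]
samples, and for every $D$ some class requires this many, up to logarithmic factors. For $D\ge N$ and fixed $\eps$, the cost is the geometric mean of the parameter count $D$ and the unstructured cost $Np$. The same rate governs reward-free exploration without a simulator, apart from an additive term $NH^4/\eps$ in the upper bound for horizon $H$. The low-rank-plus-sparse kernels of Chai and Fan are extremal for this law, already at rank one. For these kernels we also give a polynomial-time algorithm. It assumes nothing about incoherence, conditioning or mixing, and it is optimal up to logarithmic factors when the rank, the horizon and the average row sparsity are at most a small power of $p$.
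\end{abstract}

\section{Introduction}
Estimating a large transition kernel is a basic task in statistics and reinforcement learning (RL), and it is usually made feasible by imposing structure. Low rank is the most common choice \cite{ZW,JO,FLAMBE,SJP}. Chai and Fan \cite{CF} proposed the more flexible model $P=L+S$, in which a low-rank part describes aggregate movement and a sparse part describes exceptional transitions. Under incoherence and mixing conditions, they bound the estimation error averaged over the rows of $P$.

They then ask whether this structure helps in estimating the conditional mean $Pf$, the quantity that enters the Bellman equation. They obtain a gain when the value vector $f$ is random and independent of the data, and they argue that a passive trajectory offers no gain for a worst-case $f$. A learned model, however, is often reused for rewards that are chosen later. It must then be accurate for all $f$ at once. Accuracy on a typical row is also insufficient, since the sparse part lets a policy steer to any row it likes.

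Two general bounds are available for this task. Let $p$ be the number of states and $N$ the number of state-action pairs. Ignoring the structure costs $Np/\eps^2$ samples \cite{JKSY,ZDJ}. Model-based theory multiplies an exploration coefficient, of order $N$ in the worst case, by the dimension $D$ of the model class \cite{CMB}. The second bound saves nothing once $D\ge p$. That range contains every model with a free parameter in each row, including the low-rank-plus-sparse one. This leads to the following question:
\emph{How much does a structural assumption save when the kernel must be accurate for every policy and every reward?}

We show that, in the worst case over classes of dimension $D$ and up to logarithmic factors, the sample complexity is
\begin{equation}\label{eq:rate}
\fn(D,\eps)=\frac{N\min\{D,\sqrt p\}+D}{\eps^2}+\frac{\sqrt{DNp}}{\eps}.
\end{equation}
For fixed $\eps$ there are three regimes:
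\[
ND\quad(1\le D\le\sqrt p),\qquad N\sqrt p\quad(\sqrt p\le D\le N),\qquad \sqrt{D\cdot Np}\quad(N\le D\le Np).
\]
Both earlier bounds are therefore loose whenever $\sqrt p\ll D\ll Np$. In particular, any model with polynomially fewer than $Np$ parameters can be learned from polynomially fewer than $Np$ samples.

The upper bound repeatedly fits the model, tests each row, and spends the next budget on the rows that fail. The difficulty is that a fitted row is only approximately correct, and testing with tolerance can cost almost as much as learning. We resolve this by clipping each fitted entry to a confidence interval. Clipping converts Hellinger accuracy into a form of $\chi^2$ accuracy, which can be certified with about $\sqrt p/\eps^2$ samples per row. The loss in this conversion produces the last term of \eqref{eq:rate}. The lower bound shows that the loss is necessary, because a few unknown small entries in each row can imitate a dense perturbation.

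The paper makes three contributions. First, we prove matching upper and lower bounds of the form \eqref{eq:rate}, both with a simulator and for episodic exploration. Second, we show that rank-one-plus-sparse kernels are as hard as any class with the same number of parameters. Third, we give a polynomial-time algorithm for low-rank-plus-sparse kernels whose leading terms are optimal and do not involve the rank.

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$. For a matrix $M$, $M_i$ is row $i$ and $M_G$ is the restriction to a set $G$ of rows. The symbols $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_0$ denote the spectral norm, the Frobenius norm, the largest absolute entry and the number of nonzero entries. Square roots of vectors and inequalities between matrices are entrywise. The letters $C,c$ denote positive absolute constants whose values may vary.

Given an accuracy $\eps\le1/2$, a failure probability $\delta\le1/3$ and a horizon $H$, we set $\ell=C_0\log(NH/(\eps\delta))$ for a large constant $C_0$. The notations $\tO$ and $\widetilde\Theta$ hide powers of $\ell$. An event holds \emph{with high probability} if it fails with probability at most $\mathrm{poly}(N,H,\ell)e^{-\ell}$. Our proofs use polynomially many such events, so all of them hold with probability at least $1-\delta$. Running times count real arithmetic operations and singular value decompositions.

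\subsection{Outline}
Section \ref{sec:general} treats general model classes and presents the algorithm. Section \ref{sec:lrs} treats low-rank-plus-sparse kernels, and Section \ref{sec:conclusion} concludes. Related work and all proofs are in the supplementary material.

\section{Kernel estimation in a general model class}\label{sec:general}
There are $p$ states and $A\ge2$ actions. The $N=pA$ state-action pairs index the rows of an unknown stochastic matrix $P\in\RR^{N\times p}$, which belongs to a known class $\cM$.

\begin{definition}\label{def:dim}
The class $\cM$ has dimension at most $D$ if, for every $\eta\in(0,1/2]$, there is a set of at most $(Np/\eta)^D$ matrices that contains, for each $P\in\cM$, some $Q$ with $P\le Q\le P+\eta$.
\end{definition}

This covers finite classes and Lipschitz parametric families. We consider two ways of collecting data.
\begin{enumerate}
\item {\bf Simulator.} The learner adaptively chooses rows $i$ and receives independent draws from $P_i$. A kernel $\hP$ is \emph{$\eps$-accurate} if
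\[
\sup_{\|f\|_\infty\le1}\|\hP f-Pf\|_\infty=\max_i\|\hP_i-P_i\|_1\le\eps .
\]
In this model we set $H=1$.
\item {\bf Episodes.} The learner runs trajectories $(\xi_1,a_1,\dots,\xi_H,a_H,\xi_{H+1})$ from a fixed state $\xi_1$. Here $\xi_{h+1}\sim P_{i_h}$ with $i_h=(\xi_h,a_h)$. A reward $\cR$ is any $[0,1]$-valued function of the trajectory, and $\Val_P(\pi,\cR)$ is its mean under a possibly history-dependent policy $\pi$. A kernel $\hP$ is \emph{$\eps$-accurate} if
\[
\sup_{\pi,\cR}|\Val_{\hP}(\pi,\cR)-\Val_P(\pi,\cR)|\le\eps .
\]
\end{enumerate}
\emph{Reward-free planning} \cite{JKSY} asks only for a rule that assigns an $\eps$-optimal policy to every reward simultaneously. An $\eps/2$-accurate kernel provides such a rule. Our episodic lower bounds hold for this weaker task, even if rewards are sums of per-step rewards.

\subsection{Results on general model classes}

\begin{theorem}\label{thm:upper}
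Let $\cM$ have dimension at most $D$, where $1\le D\le Np$. There is an algorithm that, for every $P\in\cM$, returns an $\eps$-accurate kernel with probability at least $1-\delta$. It uses $\tO(\fn(D,\eps))$ draws from a simulator, or
\[
\tO\big(\fn(D,\eps)+NH^4/\eps\big)
\]
episodes.
\end{theorem}

\begin{remark}
The coefficient of $\eps^{-2}$ depends on $H$ only through logarithms. At $D=Np$ it is the tabular coefficient $Np$ of \cite{ZDJ}. No assumption is made on which states can be reached.
\end{remark}

The proof rests on the following deterministic lemma. Call $w\in\RR^p$ a \emph{weight vector} if $w_j\ge1/p$ for all $j$ and $\sum_jw_j\le2$. For nonnegative vectors $x,y$, put
\[
\rho_w(x\|y)=\sum_j\frac{(x_j-y_j)^2}{y_j+w_j},\qquad
h_w(x,y)=\|\sqrt{x+w}-\sqrt{y+w}\|_2 .
\]
Then $h_w$ is a metric, and $h_w^2(x,y)\le\min\{\rho_w(x\|y),\|\sqrt x-\sqrt y\|_2^2\}$.

\begin{lemma}[Clipping]\label{lem:clip}
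Let $x_j,y_j,X_j\ge0$ and $m>0$. Suppose that the interval with center $\sqrt{X_j/m}$ and radius $\sqrt{\ell/m}$ contains $\sqrt{x_j}$. Let $\sqrt{y_j'}$ be the projection of $\sqrt{y_j}$ onto this interval. Then
\[
\frac{(x_j-y'_j)^2}{y'_j+w_j}\le
\min\left\{\frac{(x_j-y_j)^2}{w_j},\;
8\Big(1+\frac{\ell}{mw_j}\Big)\min\Big\{(\sqrt{x_j}-\sqrt{y_j})^2,\frac{4\ell}{m}\Big\}\right\}.
\]
\end{lemma}

The next theorem shows that \eqref{eq:rate} cannot be improved. We say that a class \emph{requires} $n$ samples if two statements hold. No simulator algorithm with fewer than $n$ draws is $\eps$-accurate with probability $2/3$ throughout the class. Likewise, for every $H\ge\log_2p$, no algorithm with fewer than $n$ episodes achieves reward-free planning with probability $2/3$ throughout the class.

\begin{theorem}\label{thm:lower}
Let $p\ge C$ and $\eps\le c$. For every $1\le D\le Np$, some class of dimension at most $D$ requires $c\,\fn(D,\eps)/\log^4p$ samples.
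\end{theorem}

\subsection{An Estimate-Clip-Test Algorithm}\label{sec:alg}
Rows that are visited rarely need less accuracy. For a set $U$ of rows, define its \emph{occupancy}
\[
\occ(U)=\max_\pi\EE^\pi\sum_{h=1}^H\one\{i_h\in U\}.
\]
The algorithm works separately at each of several \emph{scales} $v$. At scale $v$ it estimates $x_i=vP_i$ and may give up on sets of occupancy about $v$. It collects data by \emph{requests}, each of which specifies a quota of draws for every row. A simulator meets all quotas. In the episodic model we use the following lemma.

\begin{lemma}[Exploration]\label{lem:explore}
Let $m_1,\dots,m_N$ be quotas, let $v>0$, and let $K$ satisfy $C(\sum_im_i+NH^4\ell^2)/v\le K\le e^\ell$. There is a polynomial-time procedure that runs $K$ episodes and, with high probability, meets all quotas outside a set of occupancy at most $v$.
\end{lemma}

Rows with an unmet quota are \emph{abandoned} at the current scale. A \emph{sample of intensity $m$} from row $i$ consists of $\Poi(vm)$ draws. Its counts $X_{ij}\sim\Poi(mx_{ij})$ are independent. Put $\eps_0=c\eps/\ell^2$.

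\medskip
\noindent{\bf Algorithm 1.} The inputs are a budget $n\ge C\ell N\sqrt p/\eps_0^2$ and a pilot estimator. The scales are $v=H,H/2,H/4,\dots$, ending at the first $v\le\eps_0$. With a simulator, only $v=1$ is used. At each scale, start from the active set $I=[N]$ and repeat the following round until $I$ is empty, at most $\lceil10\log N\rceil$ times.
\begin{enumerate}
\item {\bf Estimate.} Set $m=n/|I|$. Request a sample $X$ of intensity $m$ from the active rows. The pilot returns a weight vector $w$ and estimates $y_i\ge0$ of $x_i$. It may make one preliminary request of the same order.
\item {\bf Clip.} Compute $y_i'$ from $y_i$ and $X_i$ as in Lemma \ref{lem:clip}.
\item {\bf Test.} In one request, ask for $C\ell$ new samples of intensity $m$ from each active row. For each new sample $X'$, compute
\begin{equation}\label{eq:stat}
\sum_j\frac{(X'_{ij}-my'_{ij})^2-X'_{ij}}{m^2(y'_{ij}+w_j)} .
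\end{equation}
\emph{Accept} row $i$, and store $(y_i',w)$, if the median is at most $\eps_0^2/2$.
\item Remove the accepted and the abandoned rows from $I$.
\end{enumerate}
For each row, let $v_i$ be the largest scale at which it was accepted, and take the pair stored at that scale. Output the probability vector $\hP_i$ that minimizes $h_w(v_i\hP_i,y_i')$. If the row was never accepted, output the uniform distribution.
\medskip

The minimizer is explicit: $v_i\hP_{ij}=(\lambda(y'_{ij}+w_j)-w_j)_+$, with $\lambda$ chosen to normalize the row. For Theorem \ref{thm:upper}, the pilot is maximum likelihood over a finite net, which need not be computationally efficient.

\section{Low-rank-plus-sparse transition kernels}\label{sec:lrs}
For $1\le r\le p$ and $0\le s\le Np$, define
\[
\cM(r,s)=\{P\text{ stochastic}:\ P=L+S,\ \rank(L)\le r,\ \|S\|_0\le s\}.
\]
The entries of $L$ and $S$ may have any signs and sizes. We impose no incoherence condition, so the decomposition need not be identifiable.

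\subsection{Results on low-rank-plus-sparse kernels}

\begin{proposition}\label{prop:dim}
The class $\cM(r,s)$ has dimension at most $C(Nr+s)$.
\end{proposition}

\begin{theorem}\label{thm:lrs-lower}
Let $p\ge C$, $\eps\le c$ and $s\ge2p$. Then $\cM(r,s)$ requires
\[
c\left(\frac{N\sqrt p+Nr+s}{\eps^2}+\frac{\sqrt{Nps}}{\eps\log^4p}\right)
\]
samples.
\end{theorem}

By Proposition \ref{prop:dim}, this matches the simulator bound of Theorem \ref{thm:upper} whenever $r\le\eps^{-2}$ or $Nr\le s$. A pilot tailored to the model runs in polynomial time and removes the rank from the square-root term.

\begin{theorem}\label{thm:poly}
There is an algorithm with running time polynomial in $N,H,1/\eps$ and $\log(1/\delta)$ that, for every $P\in\cM(r,s)$, returns an $\eps$-accurate kernel with probability at least $1-\delta$ after
\[
\tO\left(\frac{N\sqrt p}{\eps^2}+\frac{\sqrt{Nps}}{\eps}+\frac{r^{10}H(N+s)}{\eps^2}+\frac{NH^4}{\eps}\right)
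\]
episodes. With a simulator, the number of draws obeys the same bound with $H=1$.
\end{theorem}

\begin{remark}
The test in Algorithm 1 is valid for every kernel, whether or not the model is correct. Thus $r$ and $s$ need not be known. One can try dyadic guesses in order of increasing cost and stop when no active row remains at any scale. This adds only logarithmic factors.
\end{remark}

\subsection{Implication on reward-free RL}
Theorems \ref{thm:lrs-lower} and \ref{thm:poly} together give the following.

\begin{corollary}\label{cor:rl}
Let $p\ge C$, $\eps\le c$, $H\ge\log_2p$ and $s=kN\ge2p$. If $r,H,k\le p^{1/24}$, then reward-free planning over $\cM(r,s)$ takes
\[
\widetilde\Theta\left(p^{3/2}A\Big(\frac1{\eps^2}+\frac{\sqrt k}{\eps}\Big)\right)
\]
episodes, and this rate is attained by a polynomial-time exploration algorithm.
\end{corollary}

\begin{remark}
The exponent $3/2$ comes from combining the two structures. A kernel with $k$ nonzero entries per row can be learned from $\tO(Nk/\eps^2)$ draws. Known reward-free bounds for purely low-rank kernels are also nearly linear in $p$ for fixed $A$ \cite{CHYL,SJP}. In the sum, the sparse part gives access to many rows, and the low-rank part supplies a background that hides a deviation in any one of them. Incoherence does not remove this effect. The $N\sqrt p/\eps^2$ lower bound holds even when $L$ is known, has rank one and is $6$-incoherent.
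\end{remark}

\begin{remark}
Adaptive sampling is necessary. If the number of draws per row is fixed in advance, the least sampled row of a kernel in $\cM(1,p)$ can be an arbitrary distribution, so order $Np/\eps^2$ draws are needed. This agrees with the pessimistic conclusion of \cite{CF} for passive data. With adaptive data, the saving is a factor of up to $\sqrt p$, for all value vectors simultaneously.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithmic factors, the worst-case cost of learning a transition kernel for all rewards as a function of the dimension of the model class. When there is at least one parameter per row and the accuracy is fixed, the cost is the geometric mean of the parameter count and the tabular cost. Low-rank-plus-sparse kernels attain this rate and can be learned in polynomial time.

Three gaps remain. We have no lower bound matching the term $NH^4/\eps$. The exponent in $r^{10}$ has not been optimized. Finally, when $r$ exceeds both $\eps^{-2}$ and $s/N$ and is too large for Theorem \ref{thm:poly} to be sharp, our bounds for $\cM(r,s)$ can differ by the term $N\sqrt{pr}/\eps$.

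\newpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

Appendix \ref{app:related} discusses related work. Appendices \ref{app:general} and \ref{app:lrs} prove the results of Sections \ref{sec:general} and \ref{sec:lrs}. Appendix \ref{app:layers} contains the matrix lemmas that take the place of incoherence, and Appendix \ref{app:tech} lists standard facts.

\section{Related work}\label{app:related}
\begin{itemize}
\item Structured transition estimation: Average-error bounds for low-rank kernels and distributions appear in \cite{ZW,JO}, and for incoherent low-rank-plus-sparse kernels in \cite{CF}. Entrywise and reward-free guarantees for low-rank kernels under incoherence and homogeneity conditions appear in \cite{SJP}. Chai, Chen and Yang \cite{CCY} bound the regret for a known reward when the kernel has an incoherent low-rank-plus-sparse core. In matrix completion, adaptive sampling is known to replace incoherence on one side \cite{KS}.

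\item Reward-free RL: The problem, its tabular lower bound and the binary-tree embedding are due to \cite{JKSY}. Zhang, Du and Ji \cite{ZDJ} reach the tabular rate with logarithmic dependence on $H$, and we borrow their grouping of rows by occupancy. Low-rank models are studied in \cite{FLAMBE,CHYL} and general model classes in \cite{CMB}. Lemma \ref{lem:explore} adapts optimistic Q-learning \cite{JABJ}, using the geometrically growing batches of \cite{ZZJ}.

\item Distribution testing: The statistic \eqref{eq:stat} is a smoothed version of the one in \cite{ADK}. Our lower bounds use Paninski's perturbation \cite{Pan} and moment matching in the style of \cite{WY,CJKL}. The work closest to our square-root term is the analysis of tolerant testing for a single distribution by Canonne, Jain, Kamath and Li \cite{CJKL}. Combining their tester with a total variation bound on the pilot would cost about $p^{2/3}$ draws per row when $D\asymp N$ and $\eps$ is fixed. Lemma \ref{lem:clip} brings this down to $p^{1/2}$.

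\item Other tools: The scheme of learning on average, testing, and repeating on the failures comes from collaborative PAC learning \cite{BHPQ}. The likelihood argument is classical \cite{WS}. Barycentric spanners are from \cite{AK}, and the exchangeability argument in Lemma \ref{lem:regress} follows \cite{CGKLPW}.
\end{itemize}

Table \ref{tab} compares the bounds. The first regime of \eqref{eq:rate} agrees with the known product bound. To our knowledge, the other two regimes are new.

\begin{table}[h]\centering\small
\begin{tabular}{lcc}\hline
&General class, $D\ge N$&$\cM(r,s)$, $r$ fixed, $s\asymp N$\\\hline
Tabular methods \cite{ZDJ}&$Np$&$p^2A$\\
Model-based methods \cite{CMB}&$ND$&$p^2A^2$\\
This work (upper and lower bounds)&$\sqrt{DNp}$&$p^{3/2}A$\\\hline
\end{tabular}
\caption{Reward-free sample complexity at fixed accuracy, omitting logarithms and the horizon.}\label{tab}
\end{table}

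\section{Main Proofs in Section \ref{sec:general}}\label{app:general}
The set of abandoned rows depends on the data. To handle this, we realize each request using a fresh infinite i.i.d.\ sequence from $P_i$ for every row $i$. The $t$-th visit to row $i$ reads the $t$-th term. The requested samples are then defined for \emph{all} rows and have the stated distributions given the past. They are revealed for the rows whose quotas are met.

\subsection{Proof of Lemma \ref{lem:clip}}
\begin{proof}
The interval contains $\sqrt{x_j}$, so $y_j'$ lies between $x_j$ and $y_j$. This gives the first bound. It also shows that $d=|\sqrt{x_j}-\sqrt{y_j'}|$ is at most $\min\{|\sqrt{x_j}-\sqrt{y_j}|,2\sqrt{\ell/m}\}$. Hence
\[
(x_j-y_j')^2\le d^2\big(2\sqrt{y_j'}+d\big)^2\le8d^2(y_j'+\ell/m).
\]
Dividing by $y_j'+w_j$ gives the second bound.
\end{proof}
By Fact (F1) in Appendix \ref{app:tech}, the hypothesis of the lemma holds with high probability for all entries in all rounds.

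\subsection{Proof of Lemma \ref{lem:explore}}
\begin{proof}
Let $U_k$ be the set of rows whose quotas are unmet at the start of episode $k$. Let $V^*_{k,h}(\xi)$ be the largest expected number of visits to $U_k$ in steps $h,\dots,H$, starting from $\xi$. It is nonincreasing in $k$.

The procedure stores numbers $G_h(i)$, initially equal to $H$. In episode $k$ it sets $V_{k,H+1}=0$ and
\[
V_{k,h}(\xi)=\min\Big\{H,\max_a\big[\one\{(\xi,a)\in U_k\}+G_h(\xi,a)\big]\Big\},
\]
and plays a maximizing action. The visits to row $i$ at step $h$ are grouped into consecutive batches of sizes $b_1=H$ and $b_{t+1}=\lfloor(1+1/H)b_t\rfloor$. Since $b_{t+1}\ge(1+1/(2H))b_t$, there are at most $CH\ell$ batches. After the episode that completes batch $t$, the procedure sets
\[
G_h(i)=\frac1{b_t}\Big[\Big(1+\frac1H\Big)\sum_{k\in\text{batch }t}V_{k,h+1}(\xi^k_{h+1})+2H^2\ell\Big].
\]

Apply (F2) to the variables $\one\{k\in\text{batch }t\}V^*_{k,h+1}(\xi_{h+1}^k)$. With high probability, every completed batch satisfies
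\[
\sum_{k\in\text{batch }t}P_iV^*_{k,h+1}\le\Big(1+\frac1H\Big)\sum_{k\in\text{batch }t}V^*_{k,h+1}(\xi^k_{h+1})+2H^2\ell .
\]
Induction on $k$ and the monotonicity of $V^*$ now give $G_h(i)\ge P_iV^*_{k,h+1}$ at the start of episode $k$. Hence $V_{k,h}\ge V^*_{k,h}$.

Let $T_h=\sum_kV_{k,h}(\xi_h^k)$. The value computed from batch $t$ is used in at most $(1+1/H)b_t$ visits, and the initial value is used in at most $H$ visits. Summing over rows and batches gives
\[
T_h\le\sum_k\one\{i_h^k\in U_k\}+(1+1/H)^2T_{h+1}+CNH^3\ell^2 .
\]
Over all steps, row $i$ contributes at most $m_i+H$ to the indicators. Therefore
\[
K\occ(U_{K+1})\le T_1\le e^2\Big(\sum_i(m_i+H)+CNH^4\ell^2\Big)\le Kv.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We first analyze the test and the final output. These two lemmas hold for any pilot and any kernel.

\begin{lemma}\label{lem:test}
With high probability, each row that is tested and not abandoned is accepted if $\rho_w(x_i\|y_i')\le\eps_0^2/4$, and is not accepted if $\rho_w(x_i\|y_i')>\eps_0^2$.
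\end{lemma}
\begin{proof}
Condition on the data before the test. Write $x=x_i$, $y=y'_i$, $\rho=\rho_w(x\|y)$ and $u_j=x_j/(y_j+w_j)$. Since $w_j\ge1/p$, we have $\sum_ju_j^2\le2p(1+\rho)$.

For $X\sim\Poi(\lambda)$, the variable $(X-\mu)^2-X$ has mean $(\lambda-\mu)^2$ and variance $2\lambda^2+4\lambda(\lambda-\mu)^2$. So \eqref{eq:stat} has mean $\rho$ and variance at most
\[
\frac2{m^2}\sum_ju_j^2+\frac{4\rho}m\max_ju_j\le\frac{4p(1+\rho)}{m^2}+\frac{4\rho\sqrt{2p(1+\rho)}}m\le\frac{\max\{\rho,\eps_0^2\}^2}{64}.
\]
The last step uses $m\ge n/N\ge C\sqrt p/\eps_0^2$. By Chebyshev's inequality, the statistic is within $\max\{\rho,\eps_0^2\}/4$ of $\rho$ with probability at least $3/4$. By Hoeffding's inequality, the median has this property with high probability.
\end{proof}

\begin{lemma}\label{lem:output}
Algorithm 1 uses $\tO(n)$ draws or $\tO(n+NH^4/\eps)$ episodes. With high probability, if no active row remains at the end of any scale, then its output is $\eps$-accurate.
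\end{lemma}
\begin{proof}
There are $O(\ell)$ scales and $O(\ell)$ requests at each scale. With high probability each request has total quota at most $C\ell vn$, and we abort otherwise. Since $v>\eps_0/2$, Lemma \ref{lem:explore} gives the stated cost. It also shows that the set $U_v$ of rows abandoned at scale $v$ has $\occ(U_v)\le C\ell v$.

Consider a row accepted at scale $v=v_i$. Lemma \ref{lem:test} gives $h_w(vP_i,y_i')\le\eps_0$, which is the only property of acceptance used below. By the choice of $\hP_i$, the vector $d=\sqrt{v\hP_i+w}-\sqrt{vP_i+w}$ has $\|d\|_2\le2\eps_0$. For $f\in[0,1]^p$ and $g=f-P_if$,
\[
v|(\hP_i-P_i)f|=\Big|\sum_j\big(2d_j\sqrt{vP_{ij}+w_j}+d_j^2\big)g_j\Big|\le4\eps_0\sqrt{v\Var_{P_i}(f)+2}+4\eps_0^2 .
\]
Using $2\sqrt a\le a+1$, we obtain
\begin{equation}\label{eq:row}
|(\hP_i-P_i)f|\le2\eps_0\Var_{P_i}(f)+10\eps_0/v_i .
\end{equation}
With a simulator, $v_i=1$ for every row, and \eqref{eq:row} proves the claim.

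For episodes, fix a reward and a deterministic policy. This suffices because randomized policies are mixtures of deterministic ones. Let $M_h$ be the value under $\hP$ of continuing from the history $(\xi_1,\dots,\xi_h)$. Then $M_1=\Val_{\hP}$, $M_{H+1}=\cR$ and $M_h\in[0,1]$.

Take all expectations under $P$. Let $M_h+e_h$ and $\sigma_h^2$ be the conditional mean and variance of $M_{h+1}$ given that history, and let $\mathcal E=\EE\sum_h|e_h|$. Then $|\Val_P-\Val_{\hP}|\le\mathcal E$. Telescoping gives
\[
\EE\sum_h\sigma_h^2=\sum_h\EE\big[M_{h+1}^2-(M_h+e_h)^2\big]\le1+2\mathcal E .
\]
Rows with $v_i=v<H$ lie in $U_{2v}$, and any set has occupancy at most $H$. So the expected sum of $1/v_{i_h}$ over visits to accepted rows is at most $C\ell^2$. Rows that were never accepted were abandoned at the last scale, so they have occupancy at most $C\ell\eps_0$. Apply \eqref{eq:row} to accepted rows and $|e_h|\le1$ to the others. This gives
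\[
\mathcal E\le2\eps_0(1+2\mathcal E)+C\ell^2\eps_0,
\]
and hence $\mathcal E\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $w_j=1/p$ and the net of Definition \ref{def:dim} with $\eta=1/(Hnp)$. Discard its members that bracket no kernel in $\cM$. Let $I'$ be the set of rows whose samples are revealed. Choose $\widehat Q$ in the net to maximize $\prod_{i\in I',j}Q_{ij}^{X_{ij}}$, and set $y_i=v\widehat Q_i$. Some member of the net dominates $P$, so $\prod_{i\in I',j}(\widehat Q_{ij}/P_{ij})^{X_{ij}/2}\ge1$.

For a fixed $Q$ in the net and a fixed $I'\subseteq I$, the Poisson generating function gives
\[
\EE\prod_{i\in I',j}\Big(\frac{Q_{ij}}{P_{ij}}\Big)^{X_{ij}/2}
=\exp\Big(vm\sum_{i\in I',j}\big(\sqrt{P_{ij}Q_{ij}}-P_{ij}\big)\Big)
\le\exp\Big(1-\frac m2\sum_{i\in I'}\|\sqrt{x_i}-\sqrt{vQ_i}\|_2^2\Big).
\]
Apply Markov's inequality and a union bound over all $Q$ and all subsets $I'$. With high probability,
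\[
\sum_{i\in I'}\|\sqrt{x_i}-\sqrt{y_i}\|_2^2\le C(D+N)\ell/m .
\]
Lemma \ref{lem:clip} and $m=n/|I|\ge n/N$ then yield
\[
\frac1{|I|}\sum_{i\in I'}\rho_w(x_i\|y_i')\le C\Big(1+\frac{\ell Np}n\Big)\frac{(D+N)\ell}n .
\]
This is at most $\eps_0^2/8$ for
\[
n=C\ell\Big(\frac{D+N\sqrt p}{\eps_0^2}+\frac{\sqrt{DNp}}{\eps_0}\Big).
\]
By Markov's inequality and Lemma \ref{lem:test}, at most half of the active rows survive each round. Lemma \ref{lem:output} now proves the theorem for $D\ge\sqrt p$.

For $D<\sqrt p$, no test is needed. At each scale, request one sample of intensity $m=CD\ell/\eps_0^2$ from every row, so that $n=Nm$. Maximize the likelihood separately for each row. The same calculation, with the union bound taken only over singletons $I'$, gives $h_w(x_i,y_i)\le\eps_0$ for every revealed row. Accept all these rows and store $(y_i,w)$. The proof of Lemma \ref{lem:output} applies unchanged.
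\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We construct three families of kernels, which also serve for Theorem \ref{thm:lrs-lower}.

\paragraph{The common frame.}
Let $q$ be the power of two in $(p/6,p/3]$. Use $2q-1$ states for a complete binary tree with root $\xi_1$ and $q$ leaves. Call $q$ other states \emph{terminal}, and let $u$ be the uniform distribution on them. At an internal node, actions 1 and 2 lead deterministically to the two children.

Fix one row $i_0$ at a leaf. The other $N'=qA-1\ge N/7$ rows at leaves are \emph{free} and may be any distributions on the terminal states. All remaining rows, including $i_0$, equal $u$. The tree and one free row together have at most $p$ nonzero entries. An episode yields at most one draw from a free row, at step $t=\log_2q+1\le H$.

\paragraph{Planning implies estimation.}
Let $P,P'$ be two kernels of this form and let $i$ be a free row. Choose $g\in\{0,1\}^p$ with $P_ig-P_i'g=\Delta:=\|P_i-P_i'\|_1/2$. Put $\beta=(P_ig+P_i'g)/2-ug\in[-1,1]$ and
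\[
\cR=\tfrac14\big[2\cdot\one\{i_t=i\}+(2+\beta)\one\{i_t=i_0\}+g(\xi_{t+1})\big].
\]
Under $P$, the best choice is $i_t=i$, and every other choice loses at least $\Delta/8$. Under $P'$, the same holds with $i_0$ in place of $i$. A policy induces the same law of $i_t$ under both kernels. If it is $\eps$-optimal for both, then $\Delta/8\le2\eps$.

Given a planning rule, select any kernel of the above form for which the rule is correct. If the rule is correct for the true kernel, the selected one is within $32\eps$ of it on every row. Put $\alpha=3200\eps\le1/4$. In both sampling models, it therefore suffices to bound the number of adaptive draws needed to estimate all free rows within $\alpha/100$ in $\ell_1$.

\begin{lemma}\label{lem:needle}
Let $\Pi_0,\Pi_1$ be priors on a distribution $Q$ over the terminal states, and let $m\ge1$ be an integer. Assume the following.
\begin{enumerate}
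\item The laws of $m$ draws from $Q$ under the two priors are within total variation distance $0.1$.
\item With probability at least $0.99$, $\|Q-u\|_1\le\alpha/10$ under $\Pi_0$. With probability at least $0.99$, $\|Q-u\|_1\ge\alpha/2$ under $\Pi_1$.
\item If the free rows are drawn independently, at most one from $\Pi_1$ and the rest from $\Pi_0$, then $P\in\cM$ with probability at least $0.99$.
\end{enumerate}
Then $\cM$ requires $N'm/20$ samples.
\end{lemma}
\begin{proof}
Suppose that an estimator uses fewer draws. When all free rows follow $\Pi_0$, some row $i$ receives at most $m/20$ draws in expectation. Consider the event that row $i$ receives at most $m$ draws and $\|\hP_i-u\|_1\le\alpha/4$. Its probability is at least $2/3-0.07$. When row $i$ follows $\Pi_1$ instead, its probability is at most $1/3+0.02$. The event depends on row $i$ only through its first $m$ draws, so the two probabilities differ by at most $0.1$. This is a contradiction.
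\end{proof}

\paragraph{Family 1: one perturbed row.}
For $z\in\{\pm1\}^{q/2}$, let $Q^z$ give probabilities $(1\pm\alpha z_j)/q$ to the $j$-th pair of terminal states. Then $\|Q^z-u\|_1=\alpha$. Put
\[
m=\lfloor\min\{D,\sqrt q\}/(10\alpha^2)\rfloor,\qquad M=\lceil100e^{D/10}\rceil .
\]
Let $\Pi_0$ be the point mass at $u$, and let $\Pi_1$ be uniform on $Q^{z_1},\dots,Q^{z_M}$. The $\chi^2$ divergence between the laws of $m$ draws satisfies
\[
1+\chi^2=\frac1{M^2}\sum_{a,b}\Big(1+\frac{2\alpha^2}q\langle z_a,z_b\rangle\Big)^m .
\]
For independent uniform $z_1,\dots,z_M$, the mean of the right side is at most
\[
e^{m\alpha^2}/M+e^{m^2\alpha^4/q}\le1.03 .
\]
Fix a choice achieving this bound. The total variation distance is then below $0.1$.

Consider the kernels whose free rows all equal $u$, except for at most one that equals some $Q^{z_a}$. There are at most $NM+1\le(2Np)^D$ of them, so they form a class of dimension at most $D$. By Lemma \ref{lem:needle}, it requires
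\begin{equation}\label{eq:lb1}
cN\min\{D,\sqrt p\}/\eps^2
\end{equation}
samples. The class lies in $\cM(1,p)$. Its members share the $6$-incoherent matrix $L$ that is zero on the deterministic rows and equals $u$ on all other rows.

\paragraph{Family 2: many perturbed rows.}
Let $s\ge2p$, and let $d$ be the largest even integer not exceeding $\min\{q,\max\{r-1,(s-p)/N\}\}$. Suppose first that $d\ge2$. Let each free row be a perturbation $Q^z$ as above on $d$ fixed terminal states, with independent uniform signs. Placing the free rows in $L$ or in $S$ shows that $P\in\cM(r,s)$.

Flipping one sign changes the law of one draw from that row by at most $5\alpha^2/d$ in Kullback--Leibler divergence. Suppose that at most $N'd/(250\alpha^2)$ draws are used. By the chain rule, Pinsker's inequality and Jensen's inequality, flipping a uniformly chosen sign changes the law of the transcript by at most $0.1$ in total variation on average. Any estimator therefore errs on at least $45\%$ of the signs in expectation.

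On the other hand, an estimate within $\alpha/100$ on each row determines $99\%$ of the signs. A successful algorithm would thus err on at most a fraction $1/3+0.01$ in expectation, a contradiction. Hence $\cM(r,s)$ requires
\begin{equation}\label{eq:lb2}
c(Nr+s)/\eps^2
\end{equation}
samples. If $d<2$, then $Nr+s\le CN$, and \eqref{eq:lb2} follows from \eqref{eq:lb1}.

\paragraph{Family 3: a perturbed row hidden by sparse entries.}
Let $s\ge N$ and $k=s/N$. Put $J=\lceil C\log q\rceil$ and
\[
b=c_1\min\{\sqrt{k/q}/\alpha,1\}/J^4
\]
for a small constant $c_1$. Since $k\ge1$ and $p\ge C$, the number $qb$ exceeds any required constant. On polynomials of degree at most $J$, consider the functional
\[
\phi(f)=\tfrac12f(b+b\alpha)+\tfrac12f(b-b\alpha)-f(b).
\]
Two applications of (F5) give $|\phi(f)|\le\frac12b^2\alpha^2J^4\sup_{[0,2]}|f|$. By the Hahn--Banach and Riesz theorems, $\phi$ is integration against a signed measure $\nu_+-\nu_-$ on $[0,2]$ of total variation at most $b^2\alpha^2J^4/2$. Since $\phi(1)=0$, the two parts have a common mass $\theta\le b^2\alpha^2J^4/4$. The probability measures
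\[
\mu_0=\frac{\delta_b+\nu_+}{1+\theta},\qquad
\mu_1=\frac{\frac12\delta_{b+b\alpha}+\frac12\delta_{b-b\alpha}+\nu_-}{1+\theta}
\]
therefore have the same first $J$ moments. Define $\Pi_0$ and $\Pi_1$ by drawing $\lambda_1,\dots,\lambda_q$ independently from $\mu_0$ and $\mu_1$, respectively, and setting $Q=\lambda/\|\lambda\|_1$ (or $Q=u$ if $\lambda=0$). Call a coordinate a \emph{spike} if it was drawn from $\nu_\pm$. We check the conditions of Lemma \ref{lem:needle} with $m=\lfloor qb/2\rfloor$.

\emph{Condition 2.} Form $\lambda^\circ$ by redrawing each spike from the non-spike component. Then $\EE\|\lambda-\lambda^\circ\|_1\le2q\theta\le c_1qb\alpha$ and $\|\lambda^\circ\|_1\ge3qb/4$. So, with probability at least $0.999$, $Q$ is within $\alpha/10$ of $Q^\circ=\lambda^\circ/\|\lambda^\circ\|_1$ and $\|\lambda\|_1\ge0.7qb$. Under $\Pi_0$, we have $Q^\circ=u$. Under $\Pi_1$, we have $\|Q^\circ-u\|_1=\alpha(1-\bar z^2)/(1+\alpha\bar z)$, where $\bar z$ is the mean of $q$ independent signs. This is at least $0.9\alpha$ with probability $0.999$.

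\emph{Condition 1.} Draw independent counts $\Poi(\lambda_j)$. Expand $e^{-\lambda}\lambda^x/x!$ in powers of $\lambda$ and cancel the first $J$ moments. The two laws of the count vector are then within total variation distance $q\sum_{t>J}4^t/t!\le0.01$. Under either prior, the total count is at least $m$ with probability at least $0.98$. Given $\lambda$ and the total, a random ordering of the counted symbols is an i.i.d.\ sample from $Q$. So the laws of $m$ draws are within distance $0.05$.

\emph{Condition 3.} A row from $\Pi_0$ is a multiple of $u$ outside its spikes. The expected number of spikes in all rows is at most $Nq\theta\le c_1^2s$, so there are at most $s/2$ with probability $0.99$. The tree and the row from $\Pi_1$ use at most $p\le s/2$ further entries. Thus $P\in\cM(1,s)$.

Lemma \ref{lem:needle} gives the bound $c\min\{\sqrt{Nps}/\eps,Np\}/\log^4p$. If the minimum is $Np$, then $s/\eps^2\ge\sqrt{Nps}/\eps$, and \eqref{eq:lb2} applies. In either case, $\cM(1,s)$ requires
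\begin{equation}\label{eq:lb3}
c\sqrt{Nps}/(\eps\log^4p)
\end{equation}
samples.

\paragraph{Completing the proof.}
Let $C_1$ be a large constant. If $D\le C_1N$, then both $D$ and $\sqrt{DNp}$ are at most $CN\min\{D,\sqrt p\}$, and \eqref{eq:lb1} suffices. If $D>C_1N$, Proposition \ref{prop:dim} provides $s\ge N$ with $s\asymp D$ such that $\cM(1,s)$ has dimension at most $D$. The bounds \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} all apply to this class.\qed

\section{Proofs in Section \ref{sec:lrs}}\label{app:lrs}

\subsection{Proof of Proposition \ref{prop:dim}}
\begin{proof}
We count the matrices $Q=\eta\lceil P/\eta\rceil$. The support of $S$ and the values of $Q$ on it can be chosen in at most $(CNp/\eta)^s$ ways. Write $L=UV^\top$, where $U$ and $V$ have $r$ columns. The other entries of $Q$ are determined by the signs of the quadratic polynomials $(UV^\top)_{ij}-t\eta$ for integers $0\le t\le\lceil1/\eta\rceil$. These polynomials have $(N+p)r\le2Nr$ variables. By (F4), they have at most $(CNp/\eta)^{2Nr}$ sign patterns.
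\end{proof}

\subsection{Proof of Theorem \ref{thm:lrs-lower}}
\begin{proof}
Combine \eqref{eq:lb1} for $D=\sqrt p$ with \eqref{eq:lb2} and \eqref{eq:lb3}. If $s<N$, the bound \eqref{eq:lb3} is not needed, because $\sqrt{Nps}\le N\sqrt p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}
We run Algorithm 1 with
\[
n=C\ell^3\left(\frac{N\sqrt p+r^{10}H(N+s)}{\eps_0^2}+\frac{\sqrt{Nps}}{\eps_0}\right).
\]
By Lemma \ref{lem:output}, it suffices to give a polynomial-time pilot for which every round removes at least a tenth of the active rows. Let $I_0$ be the active set at the start of a round, and let $m=n/|I_0|$.

If $|I_0|\le300r$, take $w_j=1/p$ and $y_i=0$. Then $m\ge C\ell p/\eps_0^2$, and Lemma \ref{lem:clip} gives $\rho_w(x_i\|y_i')\le\eps_0^2/4$ for every revealed row. From now on assume $|I_0|>300r$. We may also assume that the two pilot requests together abandon at most a tenth of $I_0$, since otherwise the round has already succeeded.

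\paragraph{Step 1: column weights.}
Request $m_0=\lceil vm\rceil$ draws from each row of $I_0$. Among all observed draws that count toward a quota, let $c_j$ be the number equal to $j$. Set
\[
w_j=\frac1p+\frac{c_j}{m_0|I_0|},
\]
which is a weight vector. Let $I$ be the set of rows whose quotas are met. Applying (F2) to the draws in their order of occurrence gives $m_0\sum_{i\in I}P_{ij}\le2c_j+2\ell$ with high probability. Since $m_0|I_0|\ge vn\ge\ell p$, $v\le H$ and $|I|\ge0.9|I_0|$, we get
\begin{equation}\label{eq:col}
\sum_{i\in I}x_{ij}\le3H|I|w_j\qquad\text{for all }j.
\end{equation}
Condition on $I$ and $w$, and request the sample $X$ of intensity $m$ from $I$.

\paragraph{Step 2: most of $L$ is flat.}
This step is used only in the analysis. Apply Lemma \ref{lem:layers} to the rows of $L_I$, and put $T=\lfloor|I|/(200r)\rfloor\ge|I|/(400r)$. Call a row of $I$ \emph{regular} if it is outside the first $2T$ layers. All but $|I|/100$ rows are regular. Let $\cC$ be the set of columns in which $S_I$ has more than $T$ nonzero entries. Then $|\cC|\le400rs/|I|$.

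If $j\notin\cC$, at least $T$ of the first $2T$ layers avoid the support of $S$ in column $j$. For each such layer $B$ and each regular row $i$, we have $|L_{ij}|\le2\sum_{b\in B}P_{bj}$. Averaging over these layers and using \eqref{eq:col} gives
\begin{equation}\label{eq:flat}
v|L_{ij}|\le\kappa w_j\quad\text{for regular }i\text{ and }j\notin\cC,\qquad\text{where }\kappa=2400rH .
\end{equation}

\paragraph{Step 3: normalization.}
Put $\gamma_j=\max\{\ell,\kappa mw_j\}$. Call column $j$ \emph{light} if $\gamma_j=\ell$ and \emph{heavy} otherwise. \emph{Flag} an entry if $X_{ij}>4\gamma_j$. By (F1), flagged entries have $mx_{ij}>\gamma_j$ and unflagged entries have $mx_{ij}\le9\gamma_j$. By \eqref{eq:flat}, a flagged entry of a regular row lies in the support of $S$ or in a column of $\cC$. Define
\[
Y_{ij}=\frac{X_{ij}}{m\sqrt{w_j}},\qquad\Theta_{ij}=\frac{x_{ij}}{\sqrt{w_j}},\qquad\bar L_{ij}=\frac{vL_{ij}}{\sqrt{w_j}},\qquad t_j=\frac{7\sqrt{\ell\gamma_j}}{m\sqrt{w_j}},
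\]
and $W_{ij}=(Y_{ij}-\Theta_{ij})\one\{mx_{ij}\le9\gamma_j\}$. Let $E_0$ consist of the flagged entries and the support of $S$. Outside $E_0$, we have $Y-W=\Theta=\bar L$.

By (F1), $|W_{ij}|\le t_j$. The variance of $W_{ij}$ is at most $x_{ij}/(mw_j)$. By \eqref{eq:col} and $w_j\ge1/p$, these variances sum to at most $3HN/m$ along every row and column. Fact (F3), with jumps of size at most $\sqrt p/m$, gives
\begin{equation}\label{eq:op}
\|W\|^2\le C\ell^2HN/m
\end{equation}
with high probability. This bound is inherited by every submatrix, even one chosen from the data.

We will construct an estimate $\widehat\Theta$ on the revealed rows and set $y_{ij}=\sqrt{w_j}\max\{\widehat\Theta_{ij},0\}$. Rows discarded below receive $y_i=0$. Call $(x_{ij}-y'_{ij})^2/(y'_{ij}+w_j)$ the \emph{cost} of an entry. Lemma \ref{lem:clip} shows that
\begin{equation}\label{eq:cost}
\text{the cost of }(i,j)\text{ is at most }\min\{(\widehat\Theta_{ij}-\Theta_{ij})^2,t_j^2\}.
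\end{equation}

\paragraph{Step 4: light columns.}
In this step all matrices are restricted to the light columns, where $t_j^2=49\ell^2/(m^2w_j)$. Give entry $(i,j)$ the \emph{mass} $t_j^2$. The support of $S$ has mass at most $49\ell^2sp/m^2$. By \eqref{eq:col}, column $j$ has at most $3H|I|mw_j/\ell$ flagged entries, whose total mass is at most $C\ell H|I|/m$. Hence the support of $S$ and the flagged entries of regular rows together have mass at most
\[
\beta=C\Big(\frac{\ell^2sp}{m^2}+\frac{\ell rHs}m\Big).
\]
Discard each row whose flagged entries have mass greater than $100\beta/|I|$. This discards at most $|I|/100$ regular rows. On the remaining rows, $E_0$ has mass at most $101\beta$.

On these rows, let $R$ be $Y$ with its flagged entries set to zero. Apply Lemma \ref{lem:svd} with $\Delta=\bar L$ and $E=E_0$, and take $\widehat\Theta=\widehat R$. In part (b) of that lemma, let $G$ be the remaining regular rows. Let $M'$ be $\bar L_G$ with the columns in $\cC$ set to zero, and write $Z=R-W$.

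Outside $\cC$, the matrix $Z_G-M'$ is supported on the support of $S$, where it is bounded by $3t_j$ because of \eqref{eq:flat}. In a column $j\in\cC$, flagged entries have $|Z_{ij}|\le t_j$. Unflagged entries have $Z_{ij}^2=\Theta_{ij}^2\le9\ell x_{ij}/(mw_j)$, and these sum to at most $27\ell H|I|/m$. So $\|Z_G-M'\|_F^2\le C\beta$.

Since $Z=\Theta$ outside $E_0$, Lemma \ref{lem:svd}(b) and \eqref{eq:cost} bound the total light cost of the rows in $G$ by
\begin{equation}\label{eq:light}
C(r^3\ell\|W\|^2+\beta).
\end{equation}

\paragraph{Step 5: heavy columns.}
Now restrict all matrices to the heavy columns, where $t_j=\sigma:=7\sqrt{\kappa\ell/m}$. Put $k=1+s/|I|$. Discard each row with more than $500rk$ flagged entries. Such a row is irregular or contains more than $100k$ entries of $S$, so at most $|I|/50$ rows are discarded. On the remaining rows, $Y-\bar L-W$ has on average at most $Crk$ nonzero entries per row.

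Apply Lemma \ref{lem:regress}. After discarding at most another tenth of the rows, we obtain $\widetilde L$ of rank at most $100r$ such that
\[
|Y_{ij}-\widetilde L_{ij}|\le t:=Cr^2\sigma
\]
outside at most $Cr^3k$ entries in each row. Let $R$ be $Y-\widetilde L$ with the entries exceeding $t$ in absolute value set to zero. Let $E$ consist of those entries and $E_0$.

Apply Lemma \ref{lem:svd} with $\Delta=\bar L-\widetilde L$, which has rank at most $101r$, and with the common entry bound $t$. Here $\tau\le Cr^7\sigma^2(N+s)$. Set $\widehat\Theta=\widetilde L+\widehat R$. In part (b), take all remaining rows and let $M'$ be the matrix from part (a). Together with \eqref{eq:cost}, this bounds their total heavy cost by
\begin{equation}\label{eq:heavy}
C\big(r^3\ell\|W\|^2+r^9\sigma^2(N+s)\big).
\end{equation}

\paragraph{Step 6: progress.}
At least $3|I_0|/4$ rows are revealed, regular, and kept in both Steps 4 and 5. By \eqref{eq:op}, \eqref{eq:light} and \eqref{eq:heavy}, the sum of $\rho_w(x_i\|y_i')$ over these rows is at most
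\[
C\Big(\frac{\ell^3r^{10}H(N+s)}m+\frac{\ell^2sp}{m^2}\Big)
\le C|I_0|\Big(\frac{\ell^3r^{10}H(N+s)}n+\frac{\ell^2Nps}{n^2}\Big)\le\frac{|I_0|\eps_0^2}{16}.
\]
At least half of the active rows therefore have $\rho_w(x_i\|y_i')\le\eps_0^2/4$. By Lemma \ref{lem:test}, each of them is accepted or abandoned. All steps of the pilot take polynomial time.\qed

\section{Key Matrix Lemmas}\label{app:layers}
The separation lemma of \cite{CF} uses incoherence to prevent a low-rank difference from concentrating on a few entries. Without incoherence, we instead order the rows so that such concentration can occur only near the start of the order.

\begin{lemma}[Layers]\label{lem:layers}
Let $z_1,\dots,z_n$ span a space of dimension at most $r$. In polynomial time one can find disjoint, possibly empty sets $B_1,B_2,\ldots\subseteq[n]$, called layers, with the following properties. Each layer indexes linearly independent vectors. For every $t$ and every $i\notin B_1\cup\dots\cup B_{t-1}$, the vector $z_i$ is a linear combination of $\{z_b:b\in B_t\}$ with coefficients in $[-2,2]$.
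\end{lemma}
\begin{proof}
Apply (F6), remove the resulting basis, and repeat. Once only zero vectors remain, take all further layers to be empty.
\end{proof}

\begin{lemma}[Row regression]\label{lem:regress}
Let $Y=L+W+S$ have $n$ rows, where $\rank(L)\le r$, $\|W\|_{\max}\le\sigma$ and $\|S\|_0\le nk$ for an integer $k\ge1$. Given $Y,r,k,\sigma$, a randomized polynomial-time algorithm finds, with high probability, a set of at least $0.9n$ rows and a matrix $\widetilde L$ of rank at most $100r$. In each of these rows, $|Y_{ij}-\widetilde L_{ij}|\le Cr^2\sigma$ for all but $Cr^2k$ columns.
\end{lemma}
\begin{proof}
Draw $B=100r$ row indices independently and uniformly, and let $\mathcal V$ be the span of the corresponding rows of $Y$. For the analysis, draw one more index $i$. Among the $B+1$ corresponding rows of $L$, choose a basis of their span with maximal volume, breaking ties at random. By exchangeability, the last draw is outside this basis with probability at least $0.99$. In that case Cramer's rule gives $L_i=\sum_bc_bL_b$, with at most $r$ terms and $|c_b|\le1$.

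By Markov's inequality, the $B+1$ rows contain at most $K=100(B+1)k$ entries of $S$ with probability at least $0.99$. When both events occur, $g=\sum_bc_bY_b\in\mathcal V$ is within $(r+1)\sigma$ of $Y_i$ outside $K$ columns. Hence, with probability at least $0.8$ over $\mathcal V$, such a $g$ exists for at least $90\%$ of the rows.

Apply Lemma \ref{lem:layers} to the columns of the sampled $B$-row matrix. For each of the first $K+1$ layers, compute some $g'\in\mathcal V$ that agrees with $Y_i$ on that layer. This is possible by linear independence. If $g$ exists, one of these layers avoids its $K$ exceptional columns. For that layer, $|g_j-g_j'|\le2B(r+1)\sigma$ outside the first $K$ layers. Thus $g'$ is within $(2B+1)(r+1)\sigma$ of $Y_i$ outside $(B+1)K$ columns.

This last property can be checked from the data. Keep each row that has a candidate with this property, and use that candidate as $\widetilde L_i$. Set the other rows of $\widetilde L$ to zero. Repeat with a new $\mathcal V$ until $90\%$ of the rows are kept, at most $\lceil\ell\rceil$ times.
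\end{proof}

\begin{lemma}[Spectral truncation]\label{lem:svd}
Let $R,W,\Delta$ have $n$ rows, with $\rank(\Delta)\le r$ and $|R_{ij}|,|W_{ij}|\le t_j$. Suppose that $Z=R-W$ equals $\Delta$ outside a set $E$ of entries. Put $\tau=\sum_{(i,j)\in E}t_j^2$ and $r'=r\lceil\log_2(4n)\rceil$.
\begin{enumerate}
\item[(a)] Some matrix $M$ of rank at most $r'$ satisfies $\|Z-M\|_F^2\le Cr^2\tau$.
\item[(b)] Let $\widehat R$ keep the top $r'+r^2r'$ singular components of $R$. For every set $G$ of rows and every $M'$ of rank at most $r'$,
\[
\|(\widehat R-Z)_G\|_F^2\le C\big(r^2r'\|W\|^2+\tau+\|Z_G-M'\|_F^2\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Form the layers of the rows of $\Delta$. Let $e_j$ be the number of entries of $E$ in column $j$. Let $T_j$ be the least power of two that is at least $e_j$, with $T_j=0$ if $e_j=0$. Obtain $M$ from $\Delta$ by setting column $j$ to zero on the first $T_j$ layers. Columns with the same $T_j$ span a space of dimension at most $r$, so $\rank(M)\le r'$.

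One of the first $e_j+1$ layers avoids $E$ in column $j$, and $|\Delta_{bj}|\le2t_j$ on that layer. Hence $|M_{ij}|\le4rt_j$ for every $i$. In column $j$, the difference $Z-M$ is at most $(4r+2)t_j$ in absolute value on $E$. It is at most $2t_j$ on the zeroed entries, of which there are at most $2re_j$, and it vanishes elsewhere. Summing the squares proves (a).

(b) Write $\widehat R=R\Pi$ for an orthogonal projection $\Pi$ of rank at most $r'+r^2r'$, and let $\Pi^\perp$ be the complementary projection. Weyl's inequalities and part (a) give
\[
\|R\Pi^\perp\|\le\|W\|+\frac{\|Z-M\|_F}{\sqrt{r^2r'}}\le\|W\|+C\sqrt{\tau/r'} .
\]
Let $F=Z_G-M'$. The matrix $M'\Pi^\perp=(R-W)_G\Pi^\perp-F\Pi^\perp$ has rank at most $r'$. Projecting this identity onto its column space gives
\[
\|M'\Pi^\perp\|_F\le2\sqrt{r'}\|W\|+C\sqrt\tau+\|F\|_F .
\]
Finally, $(\widehat R-Z)_G=W_G\Pi-F\Pi^\perp-M'\Pi^\perp$, and $\|W_G\Pi\|_F^2\le2r^2r'\|W\|^2$. The triangle inequality proves (b).
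\end{proof}

\section{Other Technical Facts}\label{app:tech}
\begin{enumerate}
\item[(F1)] If $X\sim\Poi(\lambda)$, then $\PP(|\sqrt X-\sqrt\lambda|>\sqrt\ell)\le2e^{-\ell}$. This follows from the Chernoff bound and the inequality $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$.

\item[(F2)] Let $B\ge1$, and let $Z_1,\dots,Z_K\in[0,B]$ be adapted, with conditional means $\mu_k$. With probability at least $1-e^{-\ell}$,
\[
\sum_k\mu_k\le(1+1/B)\sum_kZ_k+2B^2\ell .
\]
Indeed, convexity and $1-e^{-1/B}\ge1/(B+1)$ show that $\exp\{B^{-2}\sum_k(\mu_k/(1+1/B)-Z_k)\}$ is a supermartingale. Markov's inequality gives the claim.

\item[(F3)] Let $W_{ij}=c_{ij}(X_{ij}-\EE X_{ij})$ be an $n_1\times n_2$ matrix, with independent Poisson variables $X_{ij}$ and $|c_{ij}|\le b$. Suppose that the variances of the entries sum to at most $V$ along each row and column. Then $\|W\|\le C(\sqrt{V\ell}+b\ell)$ with probability at least $1-(n_1+n_2)e^{-\ell}$. This is the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}, applied to binomial approximations of the $X_{ij}$ and passed to the limit.

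\item[(F4)] A list of $M$ real polynomials of degree at most two in $d$ variables takes at most $(CM)^d$ sign patterns in $\{-,0,+\}^M$ \cite{Warren,PR}.

\item[(F5)] A polynomial $f$ of degree at most $J$ satisfies $\sup_{[0,2]}|f'|\le J^2\sup_{[0,2]}|f|$. This is A.~Markov's inequality.

\item[(F6)] Every finite set of vectors contains a basis of its span in which all vectors of the set have coefficients in $[-2,2]$. Such a basis can be computed in polynomial time \cite{AK}.
\end{enumerate}

\end{document}
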